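# Sharp limits on the width of confidence bands obtained from a restricted score test

Claude

*Autonomous unpublished manuscript*

## Abstract

The restricted score test of Hudson, Carone and Shojaie yields a confidence band as the envelope of all smooth functions that it fails to reject. We determine how narrow such bands can be in Gaussian regression with uniform design, over a periodic Sobolev ball of integer order $s\ge2$. The minimax width is $n^{-(2s-1)/(4s)}$ up to a logarithm. A fixed test with a continuous limit law, calibrated to accept a truth interior to the ball, gives width at least $n^{-(2s-1)/(4s+2)}$, whatever its norm and class of directions. The same bound holds in the worst case for every honest region defined by boundedly many quadratic constraints, however they depend on the data. For $L_p$ score tests, $2\le p<\infty$, with directions chosen without the outcomes, we find the optimal width exponent. It has an elbow at $p=2s-1$ and never reaches the minimax exponent. Finally, if only the band is required to cover, lowering the critical value improves the rate of a Kolmogorov–Smirnov test at interior truths. It cannot improve the worst-case maximal width of a quadratic test with outcome-free weights and a bounded smoothness radius.

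## 1 Introduction

Confidence bands for a regression function must account for smoothing bias, which is hard to estimate. Hudson, Carone and Shojaie (2021), henceforth HCS, avoid estimating it. They test each candidate function by applying a norm to the derivatives of the empirical risk over a class of directions, and report the envelope of the accepted candidates that obey a smoothness bound. Their theory treats Donsker classes. Their implementation uses a quadratic statistic, so that each confidence limit solves a program with two quadratic constraints. They give no rate for the width, and leave open how the norm and the class should be chosen.

Related constructions have a long history. Tests based on score processes were developed by Stute (1997) and Bickel, Ritov and Stoker (2006). Choi and Reimherr (2018) convert ellipsoids into bands for functional parameters, and Flynn and Reeb (2025) use intersections of two ellipsoids in kernel regression. Such projections are known to be conservative (Stark, 1992), which has motivated recalibration (Kaido, Molinari and Stoye, 2019; Batlle et al., 2025). Kock and Preinerstorfer (2024) compare confidence sets based on different $p$-norms. On the positive side, inverting a multiscale maximum gives bands of optimal order (Dümbgen and Spokoiny, 2001; Davies, Kovac and Meise, 2009; Castillo and Nickl, 2014). These works study particular constructions. We are not aware of lower bounds on band width that hold over all choices of norm, directions or ellipsoid.

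Here, we prove such bounds, and constructions that match them, in the regression example of HCS with Gaussian errors and uniform design. For the second-order Sobolev ball that they use, the minimax width exponent is $3/8$. If the inverted region is to contain the truth, neither the fixed tests of their theory nor the quadratic tests of their implementation can exceed $3/10$. The two obstructions have different causes, and each survives the removal of the other. We then determine what is gained from higher powers of the score and from additional constraints, and show when a smaller critical value helps.

Section 2 sets up the problem. Fixed tests are treated in Section 3, growing classes of directions in Section 4, data-driven regions in Section 5, and recalibration in Section 6. Section 7 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Overview of the problem

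### 2.1 Preliminaries

We observe $Y_i=\theta_0(X_i)+\epsilon_i$ for $i=1,\dots,n$. The $X_i$ are uniform on $[0,1]$, viewed as a circle, the $\epsilon_i$ are standard normal, and all are independent. We write $P_0$ for probability under $\theta_0$ and $P_n$ for the empirical measure of the covariates.

Fix an integer $s\ge2$ and $\zeta>0$. Let $\mathcal S$ be the Hilbert space of periodic functions with mean zero and
$$\|\theta\|_{\mathcal S}^2=J(\theta):=\int(\theta^{(s)})^2<\infty .$$
Let $\Theta:=\{\theta:J(\theta)\le\zeta\}$, and call $\theta_0$ *interior* if $J(\theta_0)<\zeta$. By a *ball* we mean a closed ball of $\mathcal S$ with positive radius.

For a class $\mathcal H$ of directions, the score, the test statistic and the confidence region are
$$\dot R_{n,\theta}(h):=\frac1n\sum_{i=1}^n\{Y_i-\theta(X_i)\}h(X_i),\qquad T_n(\theta):=\Omega(n^{1/2}\dot R_{n,\theta}),$$
$$\mathcal C_n:=\{\theta\in\Theta:T_n(\theta)\le t_n\}.$$
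Here $\Omega$ is a seminorm on a space of functions on $\mathcal H$ that contains every evaluation map $\delta_x:h\mapsto h(x)$. As in the bands of HCS, the class, the norm and the critical value $t_n$ do not depend on the candidate $\theta$. We assume that all quantities whose probabilities we take are measurable.

The band at $x$ is the smallest closed interval containing $\{\theta(x):\theta\in\mathcal C_n\}$. Let $w_n(x)$ be its length, and set $\bar w_n:=\int w_n$ and $w_n^*:=\sup_x w_n(x)$. We write $\bar w_n\succeq a_n$ at $\theta_0$ if
$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}\ P_0(\theta_0\in\mathcal C_n,\ \bar w_n<ca_n)=0 .$$
In words, the band is wide on average essentially whenever the test accepts the truth.

Two rates recur:
$$r_n:=n^{-(2s-1)/(4s+2)},\qquad \rho_n:=(\log n/n)^{(2s-1)/(4s)} .$$
The second is the minimax rate in supremum norm over $\Theta$ (Donoho et al., 1995).

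### 2.2 Working examples

*Example 1: the Kolmogorov–Smirnov test.* Take the directions $h_x:=1_{[0,x]}-x$ for $x\in[0,1]$, with the supremum norm. This is a centered version of the statistic of Stute (1997). The limit of $T_n(\theta_0)$ is the supremum of the absolute value of a Brownian bridge.

*Example 2: $L_p$ tests.* For $2\le p<\infty$ and a measure $Q_n$ on directions with $\int|h(X_i)|^p\,dQ_n(h)<\infty$ for each $i$, take
$$T_n(\theta)^p=\int|n^{1/2}\dot R_{n,\theta}(h)|^p\,dQ_n(h).\tag{1}$$
Variance weights can be absorbed into $Q_n$. The case $p=2$ gives all positive semidefinite quadratic forms in the residuals. Both statistics that HCS use for bands have this form, including their penalized supremum norm.

*Example 3: the multiscale test.* Take the supremum norm over orthonormal wavelets up to resolution $(n/\log n)^{1/(2s)}$. As in the multiscale literature cited above, this gives $w_n^*=O_P(\rho_n)$. We recall why in Part I of the Supplementary Material. The losses found below are therefore not caused by test inversion itself.

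## 3 Tests with a limiting distribution

Define $H(x):=\Omega(\delta_x)$ and $\bar H_n:=P_nH$. For the supremum norm, $H$ is the envelope of $\mathcal H$.

**Theorem 1.** *Let $\theta_0$ be interior.*

*(a) Let $\mathcal H$, $\Omega$ and $t_n$ depend on the data in any way. Whenever $\Delta_n:=t_n-T_n(\theta_0)>0$,*
$$\bar w_n\ge c\,\big(1+n^{1/2}\bar H_n/\Delta_n\big)^{-(2s-1)/(2s+1)},$$
*where $c>0$ depends only on $s$, $\zeta$ and $J(\theta_0)$.*

*(b) Suppose that $T_n(\theta_0)$ converges in distribution, and that $t_n$ converges in probability to a continuity point of the limit law. Suppose also that $(\mathcal H,\Omega)$ is fixed, or that $\bar H_n=O_P(1)$. Then $\bar w_n\succeq r_n$ at $\theta_0$.*

*(c) In Example 1, with $t_n$ a fixed quantile of the limit law, $w_n^*=O_P(r_n)$.*

Thus the rate of the Kolmogorov–Smirnov test is already the best among fixed, conventionally calibrated tests. The conclusion holds at each interior truth, however smooth.

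The condition $\bar H_n=O_P(1)$ covers the data-dependent classes in Theorem 2 of HCS, for the supremum norm or the $L_2$ norm of a finite measure. Those classes lie in a fixed class with a square-integrable envelope. Example 3 escapes the bound because its envelope diverges.

## 4 Growing classes of directions

We now let the directions change with $n$, so that no limit law is needed. It is familiar that projecting a $k$-dimensional chi-squared ball, and bounding the bias, gives width $kn^{-1/2}+k^{1/2-s}$. This is again $r_n$ at the best $k$. The next result shows that no reweighting improves on that calculation, and solves the problem for every finite $p\ge2$. Define
$$e(p):=\min\left\{\frac{s-1/p}{2s+1},\ \frac{s-1/2}{2s+1/(p-1)}\right\}.$$
The first term is the minimum for $p\le2s-1$, and the second for $p\ge2s-1$.

**Theorem 2.** *Let $2\le p<\infty$, and let $T_n$ be as in (1).*

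*(a) Let $Q_n$ depend on $n$, on the covariates and on any independent data, but not on $\epsilon_1,\dots,\epsilon_n$. Let $t_n$ be arbitrary. Then $\bar w_n\succeq n^{-e(p)}$ at every interior $\theta_0$.*

*(b) For each $\alpha\in(0,1)$, there are deterministic, finitely supported measures $Q_n$ and covariate-dependent critical values such that $P_0(\theta_0\in\mathcal C_n)\ge1-\alpha$ for all $n$ and all $\theta_0\in\Theta$. Uniformly over $\Theta$, they give $w_n^*=O_P(n^{-e(p)})$ if $p\ne2s-1$, and $w_n^*=O_P(n^{-e(p)}\log n)$ if $p=2s-1$.*

We have $n^{-e(2)}=r_n$, and $e(p)<(2s-1)/(4s)$ for every finite $p$. Part (a) applies to any bootstrap critical value, and to directions learned from a separate sample.

The exponent is not the one suggested by power against fixed alternatives, because $\mathcal C_n$ contains functions adapted to the noise. Informally, at resolution $k$ the smoothness bound allows perturbations of Euclidean length $R=n^{1/2}k^{-s}$, in units of the noise level. When $R\le k^{1/2}$, spending half of this allowance on fitting noise lowers the sum of $p$th powers by about $Rk^{1/2}$. The saving pays for a spike of size $(Rk^{1/2})^{1/p}$, provided that this is at most $R$. The two terms in $e(p)$ correspond to the two ends of the resulting range of $k$.

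To make this rigorous for arbitrary $Q_n$, we use the following dimension-free fact. Below, $\mathbf e_1,\dots,\mathbf e_k$ are the coordinate vectors of $\mathbb R^k$.

**Lemma 1.** *Let $q\ge2$ and $F(v)=\int|b+z^\top v|^q\,dQ$ for $v\in\mathbb R^k$, where $b,z_1,\dots,z_k\in L_q(Q)$. Let $g$ be standard normal in $\mathbb R^k$. Suppose that $F\le t$ on a Borel set $K$ with $P(g\in K)\ge\eta>0$, and put $\bar v:=E(g\mid g\in K)$. Then $F(\bar v)\le t$. Moreover, for each $a\ge1$,*
$$\#\{\nu:F(\bar v+a\mathbf e_\nu)>t\}\le Ca^q,$$
*where $C$ depends only on $q$ and $\eta$.*

## 5 Data-driven regions

HCS use the outcomes to choose both their quadratic form and their smoothness bound. To allow every such choice, say that a region is of *type* $(p,m)$ if
$$\mathcal C_n=\{\theta\in\mathcal S:\ \|b_\ell-A_\ell\theta\|_{L_{q_\ell}(Q_\ell)}\le t_\ell,\quad \ell=1,\dots,m\},$$
where $q_\ell\in\{2,p\}$, $b_\ell\in L_{q_\ell}(Q_\ell)$, and $A_\ell$ maps $\mathcal S$ linearly into $L_{q_\ell}(Q_\ell)$. All ingredients may be arbitrary functions of the data and of independent randomization. A smoothness bound counts as one constraint. The regions of HCS are of type $(2,2)$, or $(2,3)$ if truncation of the basis is counted.

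**Theorem 3.** *Let $2\le p<\infty$, $m=m_n$ and $a_n:=m^{-1/p}\,n^{-(s-1/p)/(2s+1)}$.*

*(a) If $m=o(n^{1/(2s+1)})$, then for any regions of type $(p,m)$ and any ball $\mathcal U\subseteq\Theta$,*
$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}\ \inf_{\theta_0\in\mathcal U}P_0(\theta_0\in\mathcal C_n,\ \bar w_n<ca_n)=0 .$$

*(b) If $2\le m\le n$, there are randomized regions of type $(p,m)$ that contain $\theta_0$ with probability tending to one, uniformly over $\Theta$, and satisfy*
$$w_n^*\le C(\log n)^4\{a_n+n^{-(2s-1)/(4s)}\}.$$

Call a region *honest* over $\mathcal U$ if it contains $\theta_0$ with probability at least $1-\alpha-o(1)$, uniformly over $\mathcal U$. By part (a), an honest region with boundedly many quadratic constraints has worst-case width at least of order $r_n$, under any tuning rule. Part (a) also holds in the partially additive model $Y=\theta_0(X)+f_0(W)+\epsilon$ with $X$ uniform and $\epsilon$ independent standard normal. The proof is unchanged after fixing $f_0$ and conditioning on the $W_i$.

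The theorem also gives the size of the program needed for an optimal band. Up to logarithmic factors, an honest region attains the minimax width with
$$m=n^{(4s-p)/\{4s(2s+1)\}}\qquad(2\le p<4s)$$
constraints and no fewer. For $p\ge4s$, two constraints suffice. When $s=2$, a quadratically constrained program needs about $n^{3/20}$ constraints.

The regions in part (b) are centered at a thresholding estimator. With $m=2$ and $p>2s-1$, they are polynomially narrower than the score regions of Theorem 2(a) with the same $p$. Declining to estimate $\theta_0$ therefore has a cost in rate. For $s=2$, the optimal exponents are as follows.

| Honest region | $p=2$ | $p=3$ | $p=4$ | $p=8$ |
|---|---|---|---|---|
| $L_p$ score test, outcome-free directions | $3/10$ | $1/3$ | $9/26$ | $21/58$ |
| Any region of type $(p,2)$ | $3/10$ | $1/3$ | $7/20$ | $3/8$ |

## 6 Recalibration of the critical value

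The band may cover $\theta_0$ at every point even when $\theta_0\notin\mathcal C_n$, and HCS observe overcoverage in their simulations. It is natural to lower $t_n$ and require only that the band cover. Whether this helps depends on the statistic.

**Theorem 4.** *(a) Let $T_n$ be as in (1) with $p=2$, where $Q_n$ depends only on $n$ and the covariates. Let $\mathcal C_n=\{\theta:J(\theta)\le\zeta_n,\ T_n(\theta)\le t_n\}$, where $t_n$ and $\zeta_n\in(0,\zeta]$ may depend on the data and on $\theta_0$. For any ball $\mathcal U\subseteq\Theta$,*
$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}\ \inf_{\theta_0\in\mathcal U}P_0(\text{the band covers }\theta_0,\ w_n^*<cr_n)=0 .$$

*(b) In Example 1, take $t_n=n^{-1/(4s+2)}\log n$. For each $\zeta'<\zeta$, the band covers $\theta_0$ with probability tending to one, uniformly over $J(\theta_0)\le\zeta'$. Moreover,*
$$w_n^*=O_P\big(n^{-(s+1)(2s-1)/(2s+1)^2}\log n\big).$$

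Part (a) includes the oracle bound $\zeta_n=J(\theta_0)$ and any plug-in bound truncated at a constant.

In part (b), the test rejects the truth with probability tending to one. Its band is nevertheless valid, and polynomially narrower than Theorem 1(b) allows for any fixed calibrated test. For $s=2$, the exponent rises from $3/10$ to $9/25$. Shrinking a Kolmogorov–Smirnov tube is a known device for estimation (Davies and Kovac, 2001). The point here is that the envelope retains coverage.

## 7 Discussion

Within this model, the norm and the class of directions affect the polynomial order of the band. Our results concern rates, and say nothing about the constants that govern small-sample comparisons. The constructions use the known error distribution and design.

Several cases are not settled. The lower bounds in Theorems 1 and 2 require an interior truth. Those in Theorems 3 and 4 are worst-case statements, in which the unfavorable truth may change with $n$. For quadratic statistics with outcome-dependent weights, we prove a lower bound only under coverage by the region. Logarithmic gaps remain at $p=2s-1$ and in Theorem 3. Finally, we do not know whether the exponent in Theorem 4(b) is the best that a fixed test can reach after recalibration.

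## Supplementary material

Constants $c,C>0$ may change between lines. They may depend on $s,p,\zeta,\alpha$, and in lower bounds on $\eta$ and on $\theta_0$ or $\mathcal U$. They never depend on $n$ or on the procedure being bounded. Except in the proofs of Lemma 1 and Theorem 1(a), $n$ is taken to be large.

### PART I: Additional technical details

**Wavelets.** Let $\psi_{jl}$, for $j\ge0$ and $0\le l<2^j$, be periodized Daubechies wavelets of class $C^{s+1}$. Write $f_{jl}=\int f\psi_{jl}$. We use the following standard facts (Giné and Nickl, 2016, Chapter 4). The $\psi_{jl}$ form an orthonormal basis of the mean-zero square-integrable functions. Each is supported on an arc $I_{jl}$ of length of order $2^{-j}$, and
$$\Big\|\sum_l|\psi_{jl}|\Big\|_\infty+\|\psi_{jl}'\|_1\le C2^{j/2},\qquad \sum_lf_{jl}^2\le C2^{-2js}J(f).$$
Consequently, if $J(f)\le4\zeta$, then for every $L$,
$$\|f\|_\infty\le C\sum_{j\le L}2^{j/2}\max_l|f_{jl}|+C2^{-L(s-1/2)}.\tag{2}$$

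**The design.** Let $\mathcal E_n$ be the event that every arc $I$ satisfies
$$\big|P_n(I)-|I|\big|\le C(\log n/n)^{1/2}\max(|I|,n^{-1/2})^{1/2}.$$
Apply Bernstein's inequality to arcs with endpoints in $n^{-1}\mathbb Z$, and sandwich the other arcs between these. This gives $P_0(\mathcal E_n)\to1$ for large $C$. On $\mathcal E_n$, we have $P_n(I)\asymp|I|$ whenever $|I|\ge cn^{-1/2}$. For absolutely continuous $G$, integration by parts gives
$$\Big|\int_IG\,dP_n-\int_IG\Big|\le\Big(\|G\|_\infty+\int_I|G'|\Big)\sup_{I'\subseteq I}\big|P_n(I')-|I'|\big|.\tag{3}$$

Define $y_{jl}(f):=n^{1/2}P_n(f\psi_{jl})$ and $\xi_{jl}:=n^{-1/2}\sum_i\epsilon_i\psi_{jl}(X_i)$.

**Result 1.** *On $\mathcal E_n$, the following hold for $j\le L$, $2^L\le n^{1/2}$ and $J(f)\le4\zeta$:*
$$|y_{jl}(f)-n^{1/2}f_{jl}|\le C(\log n)^{1/2}(\|f\|_\infty+2^{-j/2}),\tag{4}$$
$$\|f\|_\infty\le C\Big\{n^{-1/2}\sum_{j\le L}2^{j/2}\max_l|y_{jl}(f)|+2^{-L(s-1/2)}+n^{-1/2}(\log n)^{3/2}\Big\}.\tag{5}$$
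*Given the covariates, $(\xi_{jl})_l$ is centered Gaussian, and its covariance matrix has operator norm at most $C$.*

**Proof of Result 1.** For $G=f\psi_{jl}$, we have $\|G\|_\infty+\int|G'|\le C2^{j/2}\|f\|_\infty+\|f'\|_2$. So (3) gives (4). Insert (4) into (2). The resulting multiple of $\|f\|_\infty$ on the right is at most $C2^{L/2}(\log n/n)^{1/2}=o(1)$, and absorbing it gives (5). Finally, the absolute row sums of the covariance matrix are at most $C2^jP_n(I_{jl})\le C$. ∎

In Example 3, a critical value $t_n=C(\log n)^{1/2}$ gives coverage tending to one. The difference $f$ of two accepted functions has $|y_{jl}(f)|\le2t_n$, so (5) gives $w_n^*\le C\rho_n$ on $\mathcal E_n$.

**Bumps.** Fix a smooth $\varphi$ supported in $(0,1)$ with $\int\varphi=0$ and $J(\varphi)=1$. For an integer $k$, put
$$\varphi_\nu(x):=k^{1/2-s}\varphi(kx-\nu+1),\qquad\nu=1,\dots,k.$$
These functions have disjoint supports and are orthonormal in $\mathcal S$. Since $\|\varphi_\nu\|_1=k^{-1/2-s}\|\varphi\|_1$, we have the following.

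**(B)** *Suppose that, for at least $k/2$ indices $\nu$, two members of $\mathcal C_n$ differ by $\lambda_\nu\varphi_\nu$ with $|\lambda_\nu|\ge\lambda$. Then $\bar w_n\ge c\lambda k^{1/2-s}$.*

Let $N_\nu^2:=\sum_i\varphi_\nu(X_i)^2$. On $\mathcal E_n$, and for $k\le n^{1/2}$, we have $N_\nu^2\asymp nk^{-2s}$ uniformly in $\nu$. For the lower bound, use a subarc on which $|\varphi|$ is bounded away from zero. The vectors $\mathbf u_\nu:=(\varphi_\nu(X_i)/N_\nu)_{i\le n}$ are orthonormal in $\mathbb R^n$.

### PART II: Proof of lemma and theorems

**Proof of Lemma 1.** For real $x$ and $y$, with $|x|^0:=1$,
$$|x+y|^q-|x|^q-q|x|^{q-2}xy\ \asymp\ |x|^{q-2}y^2+|y|^q.\tag{6}$$
Indeed, by homogeneity it suffices to take $x=1$. The ratio of the two sides is continuous and positive for $y\ne0$, with finite positive limits as $y\to0$ and as $|y|\to\infty$.

Define
$$D_v(u):=F(v+u)-F(v)-\nabla F(v)^\top u,\qquad M(v):=\int\big(|b+z^\top v|^{q-2}|z|^2+|z|^q\big)\,dQ .$$
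Since $\sum_\nu|z_\nu|^q\le|z|^q$, (6) gives, for $a\ge1$ and any signs $\sigma_\nu$,
$$\sum_\nu D_v(\sigma_\nu a\mathbf e_\nu)\le Ca^qM(v).\tag{7}$$

Write $E_K$ for expectation given $g\in K$, and put $\Delta:=t-F(\bar v)$. For fixed $u\ne0$, the event $|u^\top(g-\bar v)|<\eta|u|/2$ has probability at most $\eta/\sqrt{2\pi}$. Its conditional probability is thus below $1/2$, and
$$E_K|u^\top(g-\bar v)|^r\ge\tfrac12(\eta|u|/2)^r\qquad(r>0).\tag{8}$$
By (6) and (8),
$$\Delta\ge E_KF(g)-F(\bar v)=E_KD_{\bar v}(g-\bar v)\ge cM(\bar v)\ge0 .$$

By convexity, $\nabla F(\bar v)^\top(g-\bar v)\le\Delta$ on $K$. This variable has conditional mean zero, so its conditional absolute mean is at most $2\Delta$. Then (8) gives $|\nabla F(\bar v)|\le8\Delta/\eta$. Also, $E_K|u^\top g|\le|u|/\eta$ for every $u$. In summary,
$$M(\bar v)+|\nabla F(\bar v)|\le C\Delta,\qquad|\bar v|\le1/\eta.\tag{9}$$

If $F(\bar v+a\mathbf e_\nu)>t$, then $a|\partial_\nu F(\bar v)|>\Delta/2$ or $D_{\bar v}(a\mathbf e_\nu)>\Delta/2$. By (7) and (9), these occur for at most $Ca^2$ and $Ca^q$ indices, respectively. If $\Delta=0$, neither occurs. ∎

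**Proof of Theorem 1.** (a) Let $\kappa:=\zeta^{1/2}-\|\theta_0\|_{\mathcal S}$, so that $\theta_0+\kappa\varphi_\nu\in\Theta$. By the triangle inequality and the disjointness of the supports,
$$\sum_\nu|T_n(\theta_0+\kappa\varphi_\nu)-T_n(\theta_0)|\le\kappa\|\varphi\|_\infty k^{1/2-s}n^{1/2}\bar H_n .$$
Take the least $k\ge1$ with $k^{s+1/2}\ge2\kappa\|\varphi\|_\infty n^{1/2}\bar H_n/\Delta_n$. At least half of the summands are then at most $\Delta_n$. For these indices, $\theta_0$ and $\theta_0+\kappa\varphi_\nu$ both lie in $\mathcal C_n$. Now apply (B).

(b) We first show that $\bar H_n=O_P(1)$ for a fixed test, by the reflection argument behind Lévy's inequality. Change the sign of the $\epsilon_i$ for which $|\epsilon_i|H(X_i)$ is largest. This preserves the law of the data, and the two resulting values of $T_n(\theta_0)$ sum to at least $2n^{-1/2}\max_i|\epsilon_i|H(X_i)$. Hence
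$$P_0\{\max_i|\epsilon_i|H(X_i)>xn^{1/2}\}\le2P_0\{T_n(\theta_0)>x\}.$$
By tightness, there is an $x$ for which the right side is at most $1/2$ for all $n$. Independence then gives $P_0\{|\epsilon_1|H(X_1)>xn^{1/2}\}\le(\log2)/n$ for all $n$. So $H$ is integrable, and $\bar H_n=O_P(1)$.

The continuity assumption gives $\lim_{\delta\downarrow0}\limsup_nP_0(0\le\Delta_n\le\delta)=0$. The claim follows from (a).

(c) Since $\psi_{jl}$ is periodic with mean zero, $\psi_{jl}(u)=-\int_0^1\psi_{jl}'(x)h_x(u)\,dx$. The difference $f$ of two members of $\mathcal C_n$ therefore satisfies
$$|y_{jl}(f)|\le2t_n\|\psi_{jl}'\|_1\le C2^{j/2}t_n .$$
Suppose that $n^{-1/(4s+2)}\le t_n\le C$, and apply (5) with $2^L\asymp(n^{1/2}/t_n)^{2/(2s+1)}$. On $\mathcal E_n$, we get
$$w_n^*\le C(t_nn^{-1/2})^{(2s-1)/(2s+1)}.\tag{10}$$
For constant $t_n$, this is $Cr_n$. ∎

**Proof of Theorem 2(a).** Fix $\eta\in(0,1)$. Let $k$ be either $\lceil n^{1/(2s+1)}\rceil$ or $\lceil n^{1/(2s+1/(p-1))}\rceil$, and put $R:=n^{1/2}k^{-s}$. In both cases,
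$$R\le k^{1/2}\le CR^{p-1}.\tag{11}$$

Condition on covariates in $\mathcal E_n$, on $Q_n$, and on the component $\epsilon_\perp$ of the error vector orthogonal to $\mathbf u_1,\dots,\mathbf u_k$. The vector $g:=(\mathbf u_\nu^\top\epsilon)_\nu$ remains standard normal. Define
$$\theta_v:=\theta_0+\sum_\nu(g_\nu-v_\nu)\varphi_\nu/N_\nu .$$
Its residual vector is $\epsilon_\perp+\sum_\nu v_\nu\mathbf u_\nu$. Therefore $F(v):=T_n(\theta_v)^p$ is a nonrandom function of the form in Lemma 1, with $q=p$.

Since $\theta_0$ is interior, there is a $c_0\in(0,1]$ such that $\theta_v\in\Theta$ whenever $|v-g|\le c_0R$. Since $\theta_g=\theta_0$, on the event $\theta_0\in\mathcal C_n$ we have
$$|v-g|\le c_0R\ \text{ and }\ F(v)\le F(g)\quad\Longrightarrow\quad\theta_v\in\mathcal C_n.\tag{12}$$

Choose $t$ with $P\{F(g)<t\}\le\eta\le P\{F(g)\le t\}$. Apply the proof of Lemma 1 to $K=\{F\le t\}$, with its notation $\bar v$, $\Delta$ and $M$. Put $\tilde g:=g-\bar v$. For $\lambda\in[0,1]$,
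$$M(\bar v+\lambda\tilde g)\le CM(\bar v)+C\int|z^\top\tilde g|^{p-2}|z|^2\,dQ .$$
By (9), the last integral has expectation at most $C\int|z|^p\,dQ\le C\Delta$. So, with probability at least $1-2\eta-o(1)$,
$$F(g)\ge t,\qquad|\tilde g|\le2k^{1/2},\qquad\sup_{\lambda\in[0,1]}M(\bar v+\lambda\tilde g)\le C\Delta .$$
We work on this event.

Let $\delta:=c_0R/(4k^{1/2})\le1$ and $v:=g-\delta\tilde g$. Then $|v-g|\le c_0R/2$, and convexity gives
$$F(v)\le F(g)-\delta\{F(g)-F(\bar v)\}\le F(g)-\delta\Delta .$$
Choose signs with $\sigma_\nu\partial_\nu F(v)\le0$, and let $a:=c_1(Rk^{1/2})^{1/p}$. For small $c_1$, (11) gives $1\le a\le c_0R/2$. By (7), at least half of the indices satisfy
$$F(v+\sigma_\nu a\mathbf e_\nu)-F(v)\le Ca^p\Delta/k\le\delta\Delta,$$
where the last step again holds for small $c_1$.

If $\theta_0\in\mathcal C_n$, then (12) shows that $\theta_v$ and $\theta_{v+\sigma_\nu a\mathbf e_\nu}$ are both accepted for these indices. They differ by $\pm a\varphi_\nu/N_\nu$, so (B) yields
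$$\bar w_n\ge c\,(Rk^{1/2})^{1/p}(k/n)^{1/2}.$$
For the first choice of $k$, this is of order $k^{1/p-s}$. For the second, it is of order $k^{1/2-s}$. The larger of the two is of order $n^{-e(p)}$. Since $\eta$ is arbitrary, the proof is complete. ∎

**Proof of Theorem 2(b).** Let $L$ be the largest integer with $2^L\le n^{1/(2s+1/(p-1))}$. For $j\le L$, define
$$R_j:=n^{1/2}2^{-js},\qquad G_j:=\min(2^j,\,2^{j/2}R_j),\qquad d_j:=n^{-1/2}2^{j/2}G_j^{1/p}.$$
Let $B:=\sum_{j\le L}d_j$ and $\omega_j:=d_j/(BG_j)$, so that $\sum_j\omega_jG_j=1$. Let $Q_n$ put mass $\omega_j$ on each $\psi_{jl}$. Take $t_n$ to be the conditional $(1-\alpha)$-quantile of $T_n(\theta_0)$ given the covariates. It does not depend on $\theta_0$, and it gives the stated coverage.

*The size of $B$.* Call level $j$ *coarse* if $G_j=2^j$, and *fine* otherwise. On coarse levels, $d_j$ increases geometrically, up to order $n^{-(s-1/p)/(2s+1)}$. On fine levels, it is proportional to $2^{j(p+1-2s)/(2p)}$. Since $R_L\asymp2^{L/(2p-2)}$, we have $d_L\asymp2^{-L(s-1/2)}$.

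It follows that $cn^{-e(p)}\le B\le Cn^{-e(p)}$, with an extra factor $\log n$ on the right if $p=2s-1$. Because $e(p)\ge3/10$ and $2^{L/2}\le n^{1/8}$, we also have
$$2^{j/2}B\le1,\qquad R_j\ge(\log n)^{1/2},\qquad G_j\ge2^{j/2}\qquad(j\le L).\tag{13}$$

*The noise.* Condition on covariates in $\mathcal E_n$. The Gaussian Poincaré inequality states that $\operatorname{var}\phi(g)\le E|\nabla\phi(g)|^2$ for standard normal $g$. With Result 1, it gives $\operatorname{var}(\sum_l|\xi_{jl}|^p)\le C2^j$. Thus $T_n(\theta_0)^p$ has standard deviation at most $C\sum_j\omega_j2^{j/2}\le C$. By Chebyshev's inequality, $t_n^p$ exceeds its mean by at most $C$. Hence
$$U:=\{t_n^p-T_n(\theta_0)^p\}_++\sum_{j\text{ coarse}}\omega_j\sum_l|\xi_{jl}|^p+\sum_{j\text{ fine}}\omega_jR_j\Big(\sum_l|\xi_{jl}|^{2p-2}\Big)^{1/2}$$
has conditional expectation at most $C$. This variable does not depend on $\theta_0$.

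*The accepted functions.* Take $\theta\in\mathcal C_n$, and put
$$f:=\theta_0-\theta,\qquad y_{jl}:=y_{jl}(f),\qquad\Lambda:=\|f\|_\infty/B,\qquad\Sigma:=\sum_j\omega_j\sum_l|y_{jl}|^p .$$
The scaled score in direction $\psi_{jl}$ is $\xi_{jl}+y_{jl}$. So (6) gives
$$c\Sigma\le t_n^p-T_n(\theta_0)^p+p\sum_j\omega_j\sum_l|\xi_{jl}|^{p-1}|y_{jl}| .$$
On coarse levels, use $p|\xi|^{p-1}|y|\le(c/2)|y|^p+C|\xi|^p$. On fine levels, use the Cauchy–Schwarz inequality together with
$$\Big(\sum_ly_{jl}^2\Big)^{1/2}\le CR_j+C(\log n)^{1/2}(2^{j/2}B\Lambda+1)\le CR_j(1+\Lambda),$$
which follows from (4) and (13). We obtain $\Sigma\le CU(1+\Lambda)$.

Jensen's inequality with weights $d_j/B$ gives
$$n^{-1/2}\sum_j2^{j/2}\max_l|y_{jl}|=B\sum_j\frac{d_j}{B}\Big(\frac{\max_l|y_{jl}|^p}{G_j}\Big)^{1/p}\le B\,\Sigma^{1/p}.$$
The other two terms in (5) are at most $CB$. Therefore $1+\Lambda\le C(1+U)^{1/p}(1+\Lambda)^{1/p}$. This bounds $\Lambda$ for all accepted $\theta$ at once, and gives $w_n^*\le CB(1+U)^{1/(p-1)}$. ∎

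**Proof of Theorem 3(a).** Fix $\eta\in(0,1)$. Let $\mathcal U$ have center $\theta_c$ and radius $\kappa$, and let $k:=\lceil n^{1/(2s+1)}\rceil$. Consider the prior
$$\theta_0=\theta_c+\sum_\nu\gamma_\nu\varphi_\nu,\qquad\gamma_\nu\ \text{independent }N\{0,\kappa^2/(2k)\}.$$
Its mass on $\mathcal U$ tends to one.

Given the data and any randomization, the $\gamma_\nu$ are independent normal with variances $\tau_\nu^2=(2k/\kappa^2+N_\nu^2)^{-1}$. On $\mathcal E_n$, we have $\tau_\nu^2\ge c/k$. We may thus write $\theta_0=\tilde\theta+\sum_\nu\tau_\nu g_\nu\varphi_\nu$, where $\tilde\theta$ is the posterior mean and $g$ is conditionally standard normal. Let
$$K:=\Big\{v\in\mathbb R^k:\ \tilde\theta+\sum_\nu\tau_\nu v_\nu\varphi_\nu\in\mathcal C_n\Big\}.$$
Its Gaussian measure is the posterior probability that $\theta_0\in\mathcal C_n$.

Suppose that this measure is at least $\eta$. Each of the $m$ constraints defining $K$ has the form in Lemma 1, and the lemma applies to all of them with the same $\bar v$. Hence $\bar v\in K$, and $\bar v+a\mathbf e_\nu\in K$ for all but $Cma^p$ indices whenever $a\ge1$.

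Take $a:=c(k/m)^{1/p}$, which tends to infinity, with $c$ small enough that at most $k/2$ indices are excluded. By (B), $\bar w_n\ge cak^{-s}\ge ca_n$.

On $\mathcal E_n$, then, $\bar w_n<ca_n$ forces the posterior probability of $\theta_0\in\mathcal C_n$ below $\eta$. The joint probability of $\{\theta_0\in\mathcal C_n,\ \bar w_n<ca_n\}$ under the prior is therefore at most $\eta+o(1)$. The same bound follows for its infimum over $\mathcal U$. ∎

**Proof of Theorem 3(b).** Let $L$ be the largest integer with $2^L\le n^{1/(2s)}$, and let $\tau:=\log n$. For $j\le L$, put
$$\beta_{jl}(\theta):=n^{1/2}\theta_{jl},\qquad Z_{jl}:=n^{-1/2}\sum_iY_i\psi_{jl}(X_i),\qquad\hat\beta_{jl}:=Z_{jl}1\{|Z_{jl}|>2\tau\}.$$
Let $V_j:=\min(2^j,n2^{-2js})$ and $\Gamma_j:=\tau^2(1+V_j/m)$. Assign the pairs $(j,l)$ independently and uniformly to $m-1$ groups. Let $\mathcal C_n$ consist of those $\theta\in\Theta$ such that, for every group,
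$$\sum_{(j,l)\text{ in the group}}\Gamma_j^{-1}\left|\frac{\hat\beta_{jl}-\beta_{jl}(\theta)}{3\tau}\right|^p\le L+1 .$$
This region is of type $(p,m)$.

*Coverage.* By Result 1, $\max_{j,l}|Z_{jl}-\beta_{jl}(\theta_0)|\le\tau$ with probability tending to one, uniformly over $\Theta$. On that event, $|\hat\beta_{jl}-\beta_{jl}(\theta_0)|\le3\min\{\tau,|\beta_{jl}(\theta_0)|\}$. The numbers
$$x_{jl}:=\big|\{\hat\beta_{jl}-\beta_{jl}(\theta_0)\}/(3\tau)\big|^p$$
then lie in $[0,1]$ and satisfy $\sum_lx_{jl}\le CV_j$.

Given the data, the sum of the $x_{jl}$ over one group and one level has mean at most $CV_j/m$. By Chernoff's bound, it exceeds $\Gamma_j$ with probability at most $\exp(CV_j/m-\Gamma_j)\le e^{-\tau^2/2}$. A union bound over groups and levels proves coverage.

*Width.* Two members of $\mathcal C_n$ satisfy
$$|\beta_{jl}(\theta-\theta')|\le6\tau\{(L+1)\Gamma_j\}^{1/p}\le C\tau^{5/2}\{1+(V_j/m)^{1/p}\}.$$
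The sequence $n^{-1/2}2^{j/2}V_j^{1/p}$ is geometric on each side of $2^j\asymp n^{1/(2s+1)}$, and $V_L\le C$. It is therefore at most $C\{n^{-(s-1/p)/(2s+1)}+n^{-(2s-1)/(4s)}\}$. The claim follows from (2). ∎

**Proof of Theorem 4(a).** Fix $\eta\in(0,1)$, and condition on covariates in $\mathcal E_n$. Let $\mathsf X:\mathcal S\to\mathbb R^n$ be evaluation at the covariates. Then $T_n(\theta)=|A(\mathbf Y-\mathsf X\theta)|$ for a nonrandom matrix $A$. Define
$$\mathsf S:=\mathsf X^*A^\top A\mathsf X,\qquad\mathsf R_\mu:=(\mathsf S+\mu)^{-1}\mathsf X^*A^\top A\quad(\mu\ge0),$$
with the inverse taken on the range of $\mathsf S$. Each $\mathsf R_\mu\mathsf X$ is a contraction, and $\|\mathsf R_\mu y\|_{\mathcal S}$ is nonincreasing in $\mu$ for every $y$.

By Lagrange's method, $T_n$ is minimized over $\{J\le\zeta_n\}$ by $\hat\theta=\mathsf R_{\hat\mu}\mathbf Y$ for some $\hat\mu\ge0$. If the band covers $\theta_0$, then $\mathcal C_n$ is nonempty and so contains $\hat\theta$. In that case $w_n^*\ge\|\hat\theta-\theta_0\|_\infty$. It remains to bound this error from below.

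*A lower bound on $\hat\mu$.* Choose $\Gamma$ with $e^{4\zeta}(1+2\Gamma)^{-1/2}\le\eta$. Let $\mu_0$ be the least $\mu\ge0$ for which the squared Hilbert–Schmidt norm of $\mathsf R_\mu$ is at most $\Gamma$. If $\mu_0>0$, this squared norm equals $\Gamma$, and so
$$E\exp(-\|\mathsf R_{\mu_0}\epsilon\|_{\mathcal S}^2)\le(1+2\Gamma)^{-1/2}.$$
By Markov's inequality, the following two statements hold with probability at least $1-2\eta$:

- $\|\mathsf R_{\mu_0}\epsilon\|_{\mathcal S}^2\le\Gamma/\eta$;
- either $\mu_0=0$ or $\|\mathsf R_{\mu_0}\epsilon\|_{\mathcal S}>2\zeta^{1/2}$.

On this event, $\hat\mu\ge\mu_0$ for every $\theta_0\in\Theta$. Otherwise we would have $\|\hat\theta\|_{\mathcal S}\ge\|\mathsf R_{\mu_0}\epsilon\|_{\mathcal S}-\|\theta_0\|_{\mathcal S}>\zeta^{1/2}$.

*Most bumps are missed.* Let $\mathcal U$ have center $\theta_c$ and radius $\kappa$, and let $k:=\lceil C_1n^{1/(2s+1)}\rceil$. Consider the truths $\theta_0=\theta_c+\kappa\varphi_\nu$, all with the same errors. With inner products in $\mathcal S$,
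$$\langle\hat\theta-\theta_0,\varphi_\nu\rangle=\langle\mathsf R_{\hat\mu}(\mathsf X\theta_c+\epsilon),\varphi_\nu\rangle-\langle\theta_c,\varphi_\nu\rangle+\kappa N_\nu\langle\mathsf R_{\hat\mu}\mathbf u_\nu,\varphi_\nu\rangle-\kappa .\tag{14}$$
Note that $\hat\mu$ depends on $\nu$. We count the indices for which each of the first three terms exceeds $\kappa/4$ in absolute value.

For the second term, Bessel's inequality gives at most $C$ indices. The third is bounded by $\kappa N_\nu\|\mathsf R_{\mu_0}\mathbf u_\nu\|_{\mathcal S}$, and the squares of these bounds sum to at most $C\kappa^2\Gamma nk^{-2s}$. This gives at most $\eta k$ indices if $C_1$ is large.

For the first term, let $f:=\mathsf R_{\mu_0}(\mathsf X\theta_c+\epsilon)$, so that $\|f\|_{\mathcal S}\le C$. Let $\Pi_0=0,\Pi_1,\dots$ be the nested projections onto the leading eigenspaces of $\mathsf S$. For $\mu\ge\mu_0$, the function $\lambda\mapsto(\lambda+\mu_0)/(\lambda+\mu)$ is nondecreasing with values in $[0,1]$. Hence $\mathsf R_\mu(\mathsf X\theta_c+\epsilon)$ is a convex combination of the vectors $\Pi_rf$.

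Since $\|\Pi_rf-\Pi_{r'}f\|_{\mathcal S}^2=\big|\|\Pi_rf\|_{\mathcal S}^2-\|\Pi_{r'}f\|_{\mathcal S}^2\big|$, these vectors contain a $\kappa/8$-net of size at most $C$. By Bessel's inequality, each net point has at most $C$ coefficients on the $\varphi_\nu$ that exceed $\kappa/8$ in absolute value. So the first term exceeds $\kappa/4$ in absolute value for at most $C$ indices, whatever the values $\hat\mu\ge\mu_0$.

For all but $\eta k+C$ indices, (14) is thus at most $-\kappa/4$. Integrating by parts $s$ times gives
$$\kappa/4\le\|\hat\theta-\theta_0\|_\infty\|\varphi_\nu^{(2s)}\|_1\le Ck^{s-1/2}\|\hat\theta-\theta_0\|_\infty,$$
so that $\|\hat\theta-\theta_0\|_\infty\ge cr_n$. Averaging over $\nu$ bounds the infimum in the theorem by $3\eta+o(1)$. ∎

**Proof of Theorem 4(b).** The width bound is (10). For coverage, we construct an accepted function close to $\theta_0$, and then perturb it in both directions.

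Let $\mathbb B(x):=n^{-1/2}\sum_i\epsilon_ih_x(X_i)$, extended periodically, and let $k:=\lceil(n/\log^2n)^{1/(2s+1)}\rceil$. The increment of $\mathbb B$ over an arc $I$ is $n^{-1/2}\sum_i\epsilon_i\{1_I(X_i)-|I|\}$.

On $\mathcal E_n$, arcs of length at most $1/k$ give at most $n^2+1$ distinct sums $n^{-1/2}\sum_i\epsilon_i1_I(X_i)$. Each is conditionally Gaussian with variance at most $C/k$. So, with probability tending to one, all increments over such arcs are at most
$$\omega:=C(\log n/k)^{1/2}=o(t_n)$$
in absolute value. We work on this event, which does not involve $\theta_0$.

Let $\tilde{\mathbb B}$ be the convolution of $\mathbb B$ with $k\chi(k\,\cdot)$, where $\chi$ is a smooth density supported in $[0,1]$. Then $\|\tilde{\mathbb B}-\mathbb B\|_\infty\le\omega$, and $\|\tilde{\mathbb B}^{(r)}\|_\infty\le Ck^r\omega$ for $1\le r\le s+1$. The function $f:=n^{-1/2}\tilde{\mathbb B}'$ lies in $\mathcal S$, with
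$$\|f\|_{\mathcal S}\le C(\log n)^{-1/2},\qquad\|f\|_\infty\le Cn^{-s/(2s+1)}(\log n)^{1/2}.$$

Now $n^{1/2}\int fh_x=\tilde{\mathbb B}(x)-\tilde{\mathbb B}(0)$ is within $2\omega$ of $\mathbb B(x)$. By (3), replacing the integral by $P_n$ changes this quantity by at most $C(\log n)^{1/2}n^{-1/2}k^2\omega$. That is $o(\omega)$, because $s\ge2$. Hence $T_n(\theta_0+f)\le3\omega\le t_n/2$.

Fix $x$, and let $k':=\lceil C_1(n^{1/2}/t_n)^{2/(2s+1)}\rceil$. Let $\phi$ be a translate of a bump at resolution $k'$, placed so that $|\phi|$ is largest at $x$. Put $\kappa:=(\sqrt{\zeta}-\sqrt{\zeta'})/2$. Both functions $\theta_0+f\pm\kappa\phi$ lie in $\Theta$. For large $C_1$,
$$T_n(\theta_0+f\pm\kappa\phi)\le t_n/2+\kappa n^{1/2}P_n|\phi|\le t_n/2+Cn^{1/2}(k')^{-s-1/2}\le t_n,$$
so both are accepted.

Finally, $|\phi(x)|\ge cn^{-(s+1)(2s-1)/(2s+1)^2}$. This is of larger order than $\|f\|_\infty$, since $(s+1)(2s-1)<s(2s+1)$. The two accepted functions therefore lie on opposite sides of $\theta_0(x)$. All of these bounds are uniform in $x$ and over $J(\theta_0)\le\zeta'$, which proves coverage. ∎
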